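# Meeting Hard Deadlines under Global EDF on Uniform Multiprocessors: The Power of Processor Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

When processors differ in speed, global earliest-deadline-first (GEDF) scheduling must decide where each chosen job runs. The standard rule gives faster processors to earlier deadlines. This paper asks how much better the best rule is when deadlines are hard. We consider preemptive implicit-deadline sporadic tasks and deterministic rules, and we measure the speedup factor in the worst case over platforms with $m$ processors. For $m\ge10$, the factor of the standard rule is exactly $\sqrt{m-1}$. We give a rule with factor below $3$ that uses task utilizations, acts only at releases and completions, and moves at most two running jobs per event. As $m$ grows, the constant $3$ is optimal among rules that act only at such events. If processors may be time-shared among the chosen jobs, the optimum is exactly $2-1/m$, as on identical processors. For rules that do not know execution costs, the corresponding optima are $\Theta(\sqrt m)$ and $\Theta(\log m)$. To our knowledge, no constant speedup factor was previously known for GEDF on general uniform multiprocessors.

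## 1 Introduction

Many multicore chips combine a few fast cores with a larger number of slow ones. Such a chip is commonly modeled as a *uniform* multiprocessor, on which a processor of speed $s$ completes $s$ units of work per time unit.

On $m$ identical processors, GEDF has two well-known guarantees. Every feasible implicit-deadline sporadic task system has bounded response times, and it meets all deadlines once the processors are made $2-1/m$ times faster [10]. On a uniform multiprocessor, GEDF also needs a *processor selection rule*, which maps the $m$ most urgent jobs to processors.

Tong and Liu [13] observed that this rule can decide whether response times are bounded. Their algorithm GEDF-H keeps each executing job on a processor whose speed is at least the utilization of its task. This requires a restriction on the task system. Yang and Anderson [17] later showed that the standard fastest-first rule, which we call GEDF-F, bounds response times for every feasible system. Thus, for bounded response times, a rule gains nothing by knowing utilizations. We ask what the best rule achieves for *hard* deadlines, and what it must know and be able to do.

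**Key observation.** Consider one processor of speed $1$ and a hundred of speed $0.1$. Take one heavy task of utilization $1$, and many light tasks with very short periods and total utilization $9$. This system is feasible. Now make every processor nine times faster. If light jobs arrive one after another, GEDF-F devotes the fast processor to them. The heavy job runs at speed $0.9$ for almost all of its window and misses its deadline, although about 90% of the capacity is unused. At most two jobs are ever pending, so the miss is caused by placement alone.

**Overview of related work.** Hard real-time tests for GEDF-F appear in [2, 3, 5, 6]. The speedup bounds they yield depend on the platform. Tardiness bounds for GEDF-F appear in [12, 17]. Wu and Ryu [15] proposed choosing a processor that fits the task instead of the fastest one; we know of no constant speedup bound for that rule. Outside the GEDF family, partitioning has a constant speedup factor [1, 14] and optimal schedulers exist [16]. We do not claim to outperform these. Our subject is what can be achieved while GEDF's choice of jobs is left intact.

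We use several earlier ideas. Our comparison with an ideal schedule follows [6, 10], and our analysis of GEDF-F is close to the convexity argument of [5]. The packing step in Theorem 1 is a version of Woeginger's bound on the power of preemption [14]. The bounds $\Theta(\sqrt m)$ and $\Theta(\log m)$ have counterparts for makespan with unknown job sizes [4, 11], and the logarithmic lower bound is due to Shmoys, Wein and Williamson [11]. Grouping processors by geometrically increasing capacity is a standard device; see, e.g., [9].

**Contribution.** We classify rules by whether they know execution costs and by whether they act only at releases and completions. For implicit-deadline sporadic tasks, we determine the best speedup factor of each class of deterministic rules.

| | Event-driven | Unrestricted |
|---|---|---|
| **Cost-aware** | below $3$, tending to $3$ (Theorems 1, 5) | exactly $2-1/m$ (Theorems 2, 4) |
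| **Cost-blind** | $\Theta(\sqrt m)$ (Theorems 3, 6) | $\Theta(\log m)$ (Theorems 7, 8) |

GEDF-F belongs to the weakest class, and its factor is exactly $\sqrt{m-1}$ for $m\ge10$. The upper bounds in the first row come from one schedulability test, which requires the invariant of GEDF-H for suitably inflated utilizations. We also give a cost-aware event-driven rule with factor at most $34$ for arbitrary collections of independent jobs, and hence for constrained-deadline tasks.

**Organization.** Sec. 2 gives the model and Sec. 3 the rules. Sec. 4 derives the test and the speedup bounds, and Sec. 5 proves the lower bounds. Sec. 6 concludes. The appendix treats arbitrary job collections, with known or unknown costs.

## 2 System Model

A platform $s$ has $m\ge2$ processors with speeds $s_1\ge\dots\ge s_m>0$. We put $s_k=0$ for $k>m$. Let $S_k=s_1+\dots+s_k$, and let $R=S_m$ be the total capacity. The platform $\alpha s$ is obtained by multiplying every speed by $\alpha$.

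There are $n$ independent sporadic tasks $\tau_i=(e_i,p_i)$ with positive real parameters. Task $\tau_i$ releases jobs at nonnegative times that are at least $p_i$ apart. Each job needs a positive amount of work, at most $e_i$, and has its deadline $p_i$ after its release. The interval from release to deadline is its *window*. A job is *pending* if it is released and unfinished. It is *enabled* if, in addition, the earlier jobs of its task have finished. Preemptions and migrations take no time.

The utilization of $\tau_i$ is $u_i=e_i/p_i$, and $u(\Gamma)$ is the total utilization of a set $\Gamma$ of tasks. For the analysis only, we index tasks so that $u_1\ge\dots\ge u_n$. Let $U_k=u_1+\dots+u_k$ and $U=U_n$. The system is *feasible* on $s$ if every legal job sequence has a schedule that meets all deadlines. By [6, 16], this holds if and only if
$$U_k\le S_k\qquad\text{for } 1\le k\le n.\tag{1}$$

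GEDF gives higher priority to earlier deadlines and breaks ties by fixed task IDs. At each instant it *selects* the $m$ enabled jobs of highest priority, or all of them if there are fewer. Every selected job must execute.

**Definition 1.** A *processor selection rule* maps the selected jobs to distinct processors. It is deterministic and online. It knows the speeds, the periods, and the schedule so far.

- A *cost-aware* rule also knows every $e_i$. A *cost-blind* rule does not, and learns the cost of a job only when that job completes.
- An *event-driven* rule changes the mapping only when some job is released or completes. An *unrestricted* rule may change it at any time. It may also *time-share*, that is, use a convex combination of mappings.

**Definition 2.** For a given $m$, a rule *achieves* $\alpha$ if, for every platform $s$ and every task system feasible on $s$, GEDF with that rule meets all deadlines on $\alpha s$. The *speedup factor* of a rule is the infimum of the values it achieves. The speedup factor of a class is the infimum over its rules.

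**Counterexample.** It is tempting to give faster processors to tasks of higher utilization. Consider the speeds $(1,\delta)$ and the tasks $(0.6,1)$ and $(0.4P,P)$, both released at time $0$. This system is feasible. Given $\alpha$, choose $\delta$ and $P$ so that $\alpha\delta<0.4$ and $\alpha P<0.6$. On the platform $(\alpha,\alpha\delta)$, the second task spends its whole window on the slow processor and misses its deadline. So this rule achieves no $\alpha$, even for $m=2$.

**Model explanation.** The restriction imposed in [13] amounts to $u_i\le s_i$ for all $i\le\min(m,n)$, which excludes the counterexample. We make no such assumption. Time-sharing is the usual idealization of fine time slicing. Only one of our rules uses it, and our lower bounds for unrestricted rules allow it.

## 3 Processor Selection Rules for Hard Deadlines

In this section, $s$ is the platform on which the schedule runs, and we assume $U\le R$.

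Under GEDF-H, a selected job of $\tau_i$ runs at speed at least $u_i$. We change this requirement in two ways. First, a job must make up for the time during which it is not selected, so we inflate a utilization $u$ to
$$\varphi(u)=\frac{uR}{R-U+u}.\tag{2}$$
Note that $\varphi$ is nondecreasing and $\varphi(u)\le R$. Second, several tasks may depend on the same fast processor, so we partition the tasks into *groups*. The *head* of a group is its enabled job of highest priority. Our rules maintain the following property.

> **(P)** Whenever the head of a group $\Gamma$ is selected, it executes at rate at least $\varphi(u(\Gamma))$.

**GEDF-Q description.** Give processor $j$ the *quota*
$$q_j=s_j\cdot\frac{R-U}{R-s_j}.$$
Offline, consider the tasks in order of nonincreasing utilization. Give each task a *home*, which is any processor whose assigned utilization stays within its quota when the task is added. The packing fails if no such processor exists. Tasks with the same home form a group.

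At runtime, every selected head executes on its home. The other selected jobs execute on any of the remaining processors. Since $u\le q_j$ is equivalent to $\varphi(u)\le s_j$, Property (P) holds whenever the packing succeeds.

This rule is event-driven and needs few moves.

- When a job becomes selected, some processor is free, possibly after a preemption. If the job is not a head, it takes that processor. Otherwise it takes its home, and any job running there moves to the free processor. The displaced job is not a head.
- When a head completes, the new head of its group moves to the vacated home if it is already running. A newly selected job is then placed as above.

Hence each release or completion moves at most two running jobs. Under GEDF-F, it can move $m-1$.

**Example 1.** Take the speeds $(4,4,1,1)$ and the utilizations $(1.5,1.5,1.5,0.25,0.25)$. Here $u_3>s_3$, so GEDF-H does not apply. We have $R=10$ and $U=5$, and the quotas are $(10/3,10/3,5/9,5/9)$. The groups $\{\tau_1,\tau_2\}$, $\{\tau_3\}$ and $\{\tau_4,\tau_5\}$ fit on the first three processors.

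**GEDF-S description.** Each task forms its own group, and we require
$$\sum_{i=1}^k\varphi(u_i)\le S_k\qquad\text{for }1\le k\le\min(m,n).\tag{3}$$
By [8], jobs of sizes $x_1\ge\dots\ge x_\ell$, where $\ell\le m$, can be completed preemptively in one time unit if $x_1+\dots+x_k\le S_k$ for all $k\le\ell$. Apply this to the values $\varphi(u_i)$ of the selected jobs. Whenever the resulting schedule leaves a job waiting, put that job on an unused processor. This yields a convex combination of mappings, which GEDF-S uses until the selected set changes. Thus (3) implies (P).

A third rule, GEDF-C, is described and analyzed in the appendix.

## 4 Schedulability Analysis

The analysis has three steps.

1. From a deadline miss, find an interval in which both one group and the whole system receive too little work (Lemma 1).
2. Show that Property (P) excludes such an interval (Lemma 2).
3. Determine the speed that suffices for every feasible system (Theorems 1–3).

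**Definition 3.** Given a job $J^*$ with deadline $t_d$, let $\mathbf d$ be the set consisting of $J^*$ and all jobs of higher priority. An instant is *busy* if $m$ jobs of $\mathbf d$ are selected.

**Definition 4.** In the *processor share* (PS) schedule, each job executes at a constant rate throughout its window and completes at its deadline. The *lag* of a job at time $t$ is the work it has received by $t$ in the PS schedule minus the work it has received in the GEDF schedule. Let $lag(\Gamma,t)$ be the total lag of the jobs of $\mathbf d$ that belong to group $\Gamma$. Let $LAG(t)$ be the total lag of all jobs of $\mathbf d$.

Lags are continuous and vanish at time $0$. A job with positive lag is pending. In the PS schedule, task $\tau_i$ executes at rate at most $u_i$.

### 4.1 Consequence of a Deadline Miss

Suppose that some deadline is missed, and let $J^*$ be the job of highest priority that misses. Every deadline before $t_d$ is met. Therefore, before $t_d$, every pending job is enabled.

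**Lemma 1.** *Under any rule and for any partition of the tasks into groups, there are a group $\Gamma$ and times $0\le a<b\le t_d$ such that:*

1. *$\Gamma$ has a pending job of $\mathbf d$ at every instant of $(a,b)$;*
2. *the jobs of $\mathbf d$ that belong to $\Gamma$ receive less than $u(\Gamma)(b-a)$ work in $[a,b]$;*
3. *the jobs of $\mathbf d$ receive less than $U(b-a)$ work in $[a,b]$.*

*Proof.* In the PS schedule, all jobs of $\mathbf d$ complete by $t_d$. Since $J^*$ is unfinished in the GEDF schedule, $LAG(t_d)>0$. Let $b$ be the earliest time at which $LAG$ attains its maximum over $[0,t_d]$. Then $LAG(b)>0$, so $lag(\Gamma,b)>0$ for some group $\Gamma$. Let $a$ be the last time before $b$ with $lag(\Gamma,a)=0$.

The lag of $\Gamma$ is positive on $(a,b]$, which gives item 1. Item 2 follows from $lag(\Gamma,b)>lag(\Gamma,a)$. By the choice of $b$, we have $LAG(b)>LAG(a)$, which gives item 3. ∎

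### 4.2 A Schedulability Test

**Lemma 2.** *If $U\le R$ and Property (P) holds, then all deadlines are met.*

*Proof.* Suppose not, and take $\Gamma$, $a$ and $b$ from Lemma 1. Write $u=u(\Gamma)$ and $x=\varphi(u)$. Throughout $(a,b)$, the head of $\Gamma$ exists and belongs to $\mathbf d$. Let $y$ be the fraction of $(a,b)$ during which the head is selected. By (P) and item 2, we have $xy<u$.

Every instant at which the head is not selected is busy. Using $x\le R$ and (2), the average rate at which jobs of $\mathbf d$ execute in $(a,b)$ is therefore at least
$$R(1-y)+xy\;\ge\;R-(R-x)\frac ux\;=\;R-(R-U+u)+u\;=\;U.$$
This contradicts item 3. ∎

On identical unit-speed processors with singleton groups, the condition $\varphi(u_1)\le1$ is the classical test $U\le m-(m-1)u_1$ of [7]. Lemma 2 also gives a hard real-time counterpart of the result in [13]: if $U\le R$ and $\varphi(u_i)\le s_i$ for all $i\le\min(m,n)$, then filling the fastest processors in order of utilization meets all deadlines.

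### 4.3 Determining $\alpha$

From now on, the task system is feasible on $s$ and runs on $\alpha s$. The symbols $S_k$ and $R$ refer to $s$. Since the speeds are sorted,
$$S_k/k\ge R/m\qquad\text{for }1\le k\le m.\tag{4}$$

**Theorem 1.** *The cost-aware event-driven rule GEDF-Q achieves $\alpha=3-3/m+1/m^2$.*

*Proof.* By Lemma 2, it suffices to show that the packing succeeds. Since $U\le R$, the quotas on $\alpha s$ satisfy
$$q_j=\frac{s_j(\alpha R-U)}{R-s_j}\ge(\alpha-1)\frac{s_j}{1-s_j/R}.$$
The right-hand side is convex in $s_j$, and $\alpha-1=(2-1/m)(1-1/m)$. For $k\le m$, Jensen's inequality and (4) give
$$\sum_{j=1}^kq_j\ge\frac{(\alpha-1)S_k}{1-S_k/(kR)}\ge\Big(2-\frac1m\Big)S_k.\tag{5}$$

Suppose that $\tau_i$ fits on no processor, and let $k=\min(i,m)$. On each of the first $k$ processors, the assigned utilization plus $u_i$ exceeds the quota. Also, $u_i\le U_i/k$ by the ordering, and $U_i\le S_k$ by (1). Hence
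$$\sum_{j=1}^kq_j<U_{i-1}+ku_i=U_i+(k-1)u_i\le\Big(2-\frac1k\Big)S_k.$$
This contradicts (5). ∎

One may use GEDF-Q when the packing succeeds and GEDF-F otherwise. The combined rule keeps the guarantee of Theorem 1. By [17], it also bounds response times for every feasible system with no extra speed.

**Theorem 2.** *The cost-aware time-sharing rule GEDF-S achieves $\alpha=2-1/m$.*

*Proof.* On $\alpha s$, we have
$$\varphi(u)=\frac{\alpha Ru}{\alpha R-U+u}\le\alpha f(u),\qquad\text{where }f(u)=\frac{u}{1-1/m+u/R}.$$
The function $f$ is increasing and concave, and $f(u)\le u$ for $u\ge R/m$. For $k\le\min(m,n)$, (1) and (4) give
$$\sum_{i=1}^kf(u_i)\le kf(U_k/k)\le kf(S_k/k)\le S_k.$$
So (3) holds on $\alpha s$, and Lemma 2 applies. ∎

Recall that GEDF-F runs the selected job of $k$-th highest priority on processor $k$. It is cost-blind and event-driven.

**Theorem 3.** *For $m\ge10$, GEDF-F achieves $\alpha=\sqrt{m-1}$.*

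*Proof.* Note that $\alpha\ge3$. We first show that, for every $K\ge1$,
$$(\alpha+1)\frac{S_K}{R}+(\alpha-1)\frac{s_K}{s_1}\ge2.\tag{6}$$
For $K=1$, the second term is at least $2$. For $K\ge m$, the first term is at least $2$.

For $2\le K<m$, let $x=s_K/s_1$. Then $S_K\ge(1+x)s_1$ and $R-S_K\le(m-2)xs_1$, so $S_K/R\ge(1+x)/(1+\alpha^2x)$. Now (6) follows from the identity
$$\frac{(\alpha+1)(1+x)}{1+\alpha^2x}+(\alpha-1)x-2=\frac{(\alpha-1)(1-\alpha x)^2}{1+\alpha^2x}.$$

Suppose that a deadline is missed. Lemma 1 with singleton groups gives a task $\tau_i$ and an interval $(a,b)$. At each instant of this interval, let $K\ge1$ be the number of pending jobs of $\mathbf d$. These jobs execute at total rate $\alpha S_K$, and the one belonging to $\tau_i$ executes at rate at least $\alpha s_K$. Since $U\le R$ and $u_i\le s_1$, items 2 and 3 show that the averages of $s_K/s_1$ and $S_K/R$ over $(a,b)$ are both less than $1/\alpha$. The average of the left-hand side of (6) is then less than $2$, a contradiction. ∎

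## 5 Lower Bounds

We now examine how far the bounds above can be improved.

### 5.1 Cost-Aware Rules

GEDF can be forced to withhold all processors from the heavy tasks for a long time. Fix $s$, $\alpha$ and $V>0$, together with some *heavy* tasks of period $1$. Add $N$ *light* tasks, each with period $1-1/N$ and utilization $V/N$. Every task releases a single job at time $0$, and each job needs its full cost. Below, $o(1)$ refers to $N\to\infty$.

**Lemma 3.** *Under any rule, the last light job completes at a time $t_1\ge V/(\alpha R)-o(1)$, and each heavy job has received $o(1)$ work by $t_1$.*

*Proof.* The light jobs need $(1-1/N)V$ work in total, which gives the bound on $t_1$. No heavy job is selected while at least $m$ light jobs are pending. Afterwards, every pending light job is selected and executes at rate at least $\alpha s_m$. So all light jobs complete within a further $V/(N\alpha s_m)=o(1)$ time units. ∎

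The next bound is the known one for identical processors [10].

**Theorem 4.** *No rule achieves any $\alpha<2-1/m$.*

*Proof.* Take $m$ unit-speed processors, one heavy task $(1,1)$, and $V=m-1$. For large $N$, (1) holds. By Lemma 3, the heavy job completes no earlier than $(m-1)/(\alpha m)+1/\alpha-o(1)$. This exceeds $1$ for large $N$. ∎

An event-driven rule loses almost one more unit of speed, because it can be left with no events at which to rotate the heavy jobs.

**Theorem 5.** *Let $k\ge2$ be an integer and let $m\ge k^3+k$. No event-driven rule achieves any $\alpha<3-4/(k+1)$, even on platforms with only two distinct speeds.*

*Proof.* Take $k$ processors of speed $1$ and $m-k$ of speed $1/k$. Let $c=k/(k+1)$. Take $k+1$ heavy tasks $(c,1)$, and let $V=(m-k)/k$. Then $U=R=k+V$. Since $V\ge k^2$, we have $V/R\ge c$.

Let $N$ be so large that $V/N\le1/k$. Then $U_j=jc\le S_j$ for $j\le k$, and $U_j\le k+(j-k-1)/k\le S_j$ for $k<j\le m$. So the system is feasible.

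At the time $t_1$ of Lemma 3, each heavy job still needs $c-o(1)$ work. Some heavy job $H$ is then mapped to a slow processor. The next event is the first completion of a heavy job, say at time $t_1+x$, and $\alpha x\ge c-o(1)$. Between these two events, $H$ receives $\alpha x/k$ work. Afterwards it executes at rate at most $\alpha$. Its completion time $t_H$ therefore satisfies
$$
\begin{aligned}
\alpha t_H&\ge\alpha t_1+\alpha x+\Big(c-o(1)-\frac{\alpha x}{k}\Big)\\
&\ge c+\Big(1-\frac1k\Big)c+c-o(1)\\
&=3-\frac4{k+1}-o(1).
\end{aligned}
$$
For large $N$, this gives $t_H>1$, so $H$ misses its deadline. ∎

### 5.2 Cost-Blind Rules

We now develop the example of Sec. 1. A cost-blind rule cannot tell whether a newly released job needs the fast processor. If the rule is also event-driven, it may have no later chance to correct its guess.

**Theorem 6.** *(a) GEDF-F achieves no $\alpha<\sqrt{m-1}$. (b) No cost-blind event-driven rule achieves any $\alpha<\sqrt{(m-1)/2}$.*

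*Proof.* Take one processor of speed $1$ and $m-1$ of speed $\delta$, and a heavy task $(w,1)$. For (a), let $\delta=1/\sqrt{m-1}$ and $w=1$. For (b), let $\delta=1/\sqrt{2(m-1)}$ and $w=1/2$. In both cases, $\alpha\delta<w$ and $\alpha<(m-1)\delta$.

Choose $P\in(0,1)$ with $\alpha(\delta+P)<w$, and an integer $N$ with $\alpha/N\le\min(\delta,1/2)$. Let $h=P/N$, and add $N$ light tasks $(\alpha h,P)$. Their total utilization is $\alpha$, so (1) holds.

The heavy task releases one job $H$ at time $0$. The light tasks take turns releasing jobs at times $0,h,2h,\dots$ Every job needs its full cost. A light job that runs on the first processor from its release completes exactly when the next one is released.

**Part (a).** Light jobs released before time $1-P$ have priority over $H$. They occupy the first processor throughout $[0,1-P)$. By time $1$, job $H$ receives at most $\alpha\delta+\alpha P<w$ work, so it misses its deadline.

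**Part (b).** Suppose that the rule maps every light job released before time $1$ to the first processor upon its release. Then $H$ receives at most $\alpha\delta<w$ work by time $1$ and misses its deadline.

Otherwise, let $J$ be the first light job that is mapped to a slow processor upon its release, at time $t<1$. We modify the instance. Raise the cost of $J$, and the worst-case cost of its task, to $P/2$. Keep the actual costs of all earlier jobs, and release nothing after $t$.

The new system has two tasks of utilization $1/2$. Each other task has utilization at most $\min(\delta,1/2)$, and together they have at most $(m-1)\delta$. So (1) still holds.

The rule observes the same history up to and including time $t$, so it again maps $J$ to a slow processor. By time $t+P$, job $H$ receives at most $\alpha\delta+\alpha P<w$ work. On the slow processor, $J$ receives only $\alpha\delta P<P/2$ work by that time. Hence no event occurs in $(t,t+P]$, and $J$ misses its deadline. ∎

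The last bound is the makespan argument of [11], which we repeat in our notation.

**Theorem 7.** *No cost-blind rule achieves any $\alpha<\frac16\ln(1+m/2)$.*

*Proof.* Let $s_k=k^{-1/2}$ for $k\le m$. Take $m$ tasks of period $1$ whose costs are $s_1,\dots,s_m$ in some order. This system is feasible. Release one job of each task at time $0$. We fix the order by simulating the rule: while $k$ jobs are unfinished, the first of them to have received $s_k$ work is given cost $s_k$ and completes, with ties broken arbitrarily.

Let $W_k$ be the total work done when this happens, and let $W_{m+1}=0$. Then
$$W_k\le\overline W_k:=ks_k+\sum_{j>k}s_j,$$
with equality for $k=1$. While $k$ jobs are unfinished, work is done at rate at most $\alpha S_k$. So the time $T$ of the last completion satisfies
$$\alpha T\ge\sum_{k=1}^m\frac{W_k-W_{k+1}}{S_k}=\frac{W_1}{S_1}-\sum_{k=2}^mW_k\Big(\frac1{S_{k-1}}-\frac1{S_k}\Big).$$
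Replacing each $W_k$ by $\overline W_k$ does not increase the right-hand side. Using $S_k\le2\sqrt k$ and $s_k-s_{k+1}\ge\frac12(k+1)^{-3/2}$, we obtain
$$\alpha T\ge\sum_{k=1}^m\frac{k(s_k-s_{k+1})}{S_k}\ge\sum_{k=1}^m\frac1{6(k+1)}\ge\frac16\ln\Big(1+\frac m2\Big).$$
Thus $T>1$, and a deadline is missed. ∎

## 6 Conclusion

For implicit-deadline sporadic tasks, the poor worst-case behavior of GEDF on uniform multiprocessors comes from the standard processor selection rule. Changing only that rule reduces the speedup factor from order $\sqrt m$ to less than $3$, and to $2-1/m$ with time-sharing. A constant factor requires knowledge of execution costs, and for event-driven rules the constant $3$ is the best that holds for all $m$.

These are worst-case results that ignore overheads, and we have not evaluated the rules experimentally. The best constant for constrained deadlines remains open, as does the power of randomized cost-blind rules.

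## Appendix: Schedulability Analysis for GEDF-C

Here the workload is any collection of independent jobs with nonnegative release times, finitely many of which are released in each bounded interval. Job $J$ has a window of length $p_J$ and needs at most $e_J$ work. Deadline ties are broken by a fixed order. The collection is *feasible* on $s$ if some preemptive schedule on $s$ gives every job $e_J$ work within its window. In that case $e_J\le s_1p_J$. GEDF runs on $\alpha s$.

**Clusters.** Cluster $1$ consists of processor $1$. Let $c_g$ be the total speed of cluster $g$ in $s$. Cluster $g+1$ is the shortest block of the next processors whose total speed is at least $2c_g$. If there is no such block, we stop, and the remaining processors belong to no cluster.

Let $G$ be the number of clusters. Since $(2^G-1)s_1\le R\le ms_1$, we have $G\le\log_2(m+1)$. Let $v_g$ be the lowest speed in cluster $g$, again measured in $s$, and let $v_{G+1}=0$.

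**GEDF-C description.** Each pending job $J$ has a *class*.

- In the cost-aware version, the class is the largest $g\le G$ with $e_J\le3v_gp_J$.
- In the cost-blind version, it is the largest $g\le G$ such that $J$ has so far received less than $3v_gp_J$ work.

In both versions, $g=1$ qualifies, so the class is well defined. Cluster $g$ executes the highest-priority selected jobs of class $g$, as many as it has room for. All other selected jobs execute on any of the remaining processors.

In the cost-aware version, classes never change, so the rule is event-driven. In the cost-blind version, each job changes class at most $G-1$ times, and no time-sharing is needed. Both versions have the following properties.

> **(C1)** If $J$ ever has class $g$, then $e_J>3v_{g+1}p_J$.
>
> **(C2)** While $J$ has class $g$, it receives at most $3v_gp_J$ work.

**Lemma 4.** *Suppose that the collection is feasible on $s$, and consider the jobs whose windows lie in a given interval of length $\ell$. Their costs $e_J$ sum to at most $R\ell$. The costs of those that ever have class $g$ sum to at most $6c_g\ell$.*

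*Proof.* The first claim is immediate from feasibility.

For the second, consider the processors of speed greater than $v_{g+1}$. Those in clusters $1,\dots,g$ have total speed less than $2c_g$. The others form a proper initial part of cluster $g+1$ or, if $g=G$, belong to no cluster. By construction, their total speed is also less than $2c_g$.

Let $J$ be a job that ever has class $g$. In a feasible schedule on $s$, it receives at most $v_{g+1}p_J$ work on processors of speed at most $v_{g+1}$. By (C1), this is less than $e_J/3$. Hence at least two thirds of the work of these jobs is done on processors of total speed less than $4c_g$, and the claim follows. ∎

Let $k=1$ for the cost-aware version and $k=G$ for the cost-blind version, so that each job has at most $k$ different classes. Set $\alpha=4+30k$.

Fix any job $J^*$, and define $t_d$, $\mathbf d$ and busy instants as in Definition 3. Call an instant *$g$-busy* if every processor of cluster $g$ executes a job of $\mathbf d$ that has class $g$. For $\ell>0$, consider the following statement.

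> **A($\ell$):** Within $[t_d-\ell,t_d)$, the busy time is at most $2\ell/\alpha$, and for each $g$ the $g$-busy time is at most $12\ell/\alpha$.

**Lemma 5.** *If A($\ell$) holds, then every job $J\in\mathbf d$ released at $t_d-\ell$ completes by $t_d-\ell/2$.*

*Proof.* Consider an instant at which $J$ is pending and has class $g$. If $J$ is not selected, the instant is busy. If $J$ is selected but runs outside cluster $g$, the instant is $g$-busy. Otherwise, $J$ executes at rate at least $\alpha v_g$. By (C2), this last case takes at most $3p_J/\alpha\le3\ell/\alpha$ time for each class.

So, within $[t_d-\ell,t_d)$, job $J$ is pending for at most $(2+12k+3k)\ell/\alpha=\ell/2$ time. Since it is pending continuously from its release to its completion, the claim follows. ∎

**Lemma 6.** *If the collection is feasible on $s$, then A($\ell$) holds for every $\ell>0$.*

*Proof.* Nothing executes before time $0$, so A($\ell$) holds for all $\ell\ge\alpha t_d/2$. By repeatedly halving this threshold, it suffices to prove A($\ell$) under the assumption that A($\ell'$) holds for all $\ell'\ge2\ell$.

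Under that assumption, Lemma 5 shows that every job of $\mathbf d$ released by $t_d-2\ell$ completes by $t_d-\ell$. Hence each job of $\mathbf d$ that executes in $[t_d-\ell,t_d)$ has its window inside $[t_d-2\ell,t_d]$.

By Lemma 4, these jobs need at most $2R\ell$ work, and those that ever have class $g$ need at most $12c_g\ell$. The former work is done at rate $\alpha R$ during busy time. The latter is done at rate at least $\alpha c_g$ during $g$-busy time. This gives A($\ell$). ∎

By Lemmas 5 and 6, the arbitrary job $J^*$ completes before its deadline. This proves the following theorem.

**Theorem 8.** *Let a collection of independent jobs be feasible on $s$. The cost-aware event-driven version of GEDF-C meets all deadlines on $34s$. The cost-blind version meets all deadlines on $\alpha s$ for $\alpha=4+30\log_2(m+1)$.*

For the second statement, note that the proofs above use only $\alpha\ge4+30k$, and that $G\le\log_2(m+1)$.

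The theorem covers sporadic tasks whose relative deadlines are at most their periods. Indeed, every job completes before the next job of its task is released, so the requirement that these jobs execute in sequence never affects the schedule.
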